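\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathcal{M}}
\newcommand\G{\mathcal{G}}
\newcommand\eps{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[The Curse of Dimensionality for Switching Games]{The Curse of Dimensionality for Switching Games in Emissions Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the number of price evaluations needed to value Ludkovski's emissions duopoly. There are $T$ decision dates on a fixed horizon, and the shock to the electricity log-price is a bounded Lipschitz function of a $d$-dimensional Gaussian random walk. An algorithm may approximate the values of any correlated equilibrium that holds, up to a small fixed tolerance, after every history. For an open set of market coefficients with large shut-down costs, and for $T/d$ large, the worst-case cost of the best randomized algorithm is $(\Theta(T/d))^{d/2}$ evaluations. Among schemes that simulate paths with a predetermined branching pattern, such as least squares Monte Carlo, the best needs $e^{\Theta(T)}$ paths, even for $d=1$. A single owner of both plants needs a number of evaluations independent of $T$ and $d$. We also prove an exponential lower bound for path schemes that are accurate both for the original log-Ornstein--Uhlenbeck model, with volatility of order $T^{-1/2}$, and for its version with a price collar.
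\end{abstract}

\maketitle

\section{Introduction}
In this paper we determine how much information about prices is needed to value a non-zero-sum \emph{switching game}. The game is the duopoly of Ludkovski \cite{Lud}, in which two power producers turn their plants on and off and their emissions raise the price of $CO_2$ allowances. Ludkovski obtains correlated equilibria by backward recursion through $2\times2$ games, and infers that such games are little harder than single-agent optimal switching. He proposes a grid method and, to avoid the curse of dimensionality in multi-factor models, a least squares Monte Carlo method. We ask how far any method can go in this direction.

Our key result is Theorem \ref{thm:main}. Let the game have $T$ dates on a fixed horizon, and let the electricity price depend on a $d$-dimensional Gaussian factor through a bounded Lipschitz function, which the algorithm can evaluate. For an open set of coefficients with large shut-down costs, a small fixed tolerance, and $T\ge Cd$, the optimal worst-case number of evaluations lies between
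\[
(cT/d)^{d/2}\qquad\text{and}\qquad (CT/d)^{d/2}.
\]
The lower bound covers all randomized adaptive algorithms. It also leaves the algorithm free to choose among all approximate correlated equilibria that hold after every history, so no rule of equilibrium selection avoids it. The upper bound is attained by evaluating prices on a deterministic net. If prices are only seen along simulated paths with a predetermined branching pattern, the optimal number of paths is $e^{\Theta(T)}$. Thus with one factor a grid needs about $\sqrt T$ prices, while least squares Monte Carlo needs exponentially many, whatever the basis functions. For a single owner of both plants the cost depends on neither $T$ nor $d$.

The cause is a preemption race that travels through the state space. Suppose that in some remote states the market has room for only one producer. There the producers race to start, which lowers continuation values nearby and provokes a race in neighboring states at earlier dates. The race advances by a fixed multiple of the one-period standard deviation per date, in every dimension. Over $T$ dates it covers a distance that the factor crosses with probability $e^{-\Theta(T)}$. Theorem \ref{thm:ou} shows that the same effect occurs in the log-Ornstein--Uhlenbeck model of \cite{Lud}, when volatility is small and decisions are frequent.

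Two strands of earlier work are relevant. The first is the complexity of dynamic programming. Chow and Tsitsiklis \cite{CT} proved a curse of dimensionality for deterministic algorithms. Randomization removes it in several single-agent settings \cite{BG,KMN,Rust}. In particular, Chen and Goldberg \cite{CG} value bounded optimal stopping problems, at fixed accuracy, with a number of simulations that is polynomial in $T$ and independent of $d$. Glasserman and Yu \cite{GY} gave exponential lower bounds for a particular regression estimator, in terms of the number of basis functions. For general-sum games, sparse sampling is independent of the state space but exponential in the horizon \cite{KMS}. The polynomial sample bounds of \cite{DGZ,SSM} concern finite state spaces, and the hardness result of \cite{DGZ} concerns the computation of stationary equilibria. The later study of switching games in \cite{LL} has a one-dimensional factor. We know of no earlier bound that separates switching games from optimal switching in their dependence on dimension.

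The second strand is the theory of timing games. Preemption races go back to Fudenberg and Tirole \cite{FT}; see \cite{RS,ST} for stochastic models. The idea that remote states can decide play through a chain of best responses is due to Rubinstein \cite{Rub} and, for payoffs driven by a random walk, to Burdzy, Frankel and Pauzner \cite{BFP}. We borrow that idea, the use of moving barriers from the theory of spreading speeds \cite{Wei}, and the standard device of hiding a bump in an unknown function. Our contribution is a pair of speed bounds that are uniform in the dimension and agree up to a constant. The lower one holds for all approximate correlated equilibria.

Section \ref{sec:model} sets up the model and the valuation problem. Section \ref{sec:game} analyzes the race to start production. Section \ref{sec:complexity} derives the complexity bounds, and Section \ref{sec:conclusion} discusses their scope.

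\section{The Duopoly and its Valuation}\label{sec:model}

\subsection{Price Dynamics}
We fix the unit of time so that the horizon is $H=7.04$. Put $\Delta=H/T$, and let $r_t=H-t\Delta$ be the time remaining at date $t$. At dates $t=0,\dots,T-1$ the producers $i=1,2$ simultaneously choose regimes $u_i(t)\in\{0,1\}$. Both plants are initially off. The electricity and allowance prices are
\[
P_t=\exp(p_t+\sigma_PZ^P_t),\qquad X_t=\exp(q_t+\sigma_XZ^X_t),
\]
where
\begin{equation}\label{eq:means}
p_{t+1}=p_t+\kappa_P(\bar P-p_t)\Delta,\qquad
q_{t+1}=q_t+\kappa_X\bigl(f(u(t))-q_t\bigr)\Delta,
\end{equation}
and $f(u)=\log(\bar X+g_1u_1+g_2u_2)$ is the price impact of \cite{Lud}. We assume $\kappa_P\Delta,\kappa_X\Delta\le1$. The shocks $Z_t=(Z^P_t,Z^X_t)$ are functions of an exogenous, publicly observed Markov factor $\xi_t$ with $\xi_0=0$. Below, the $\eta_t$ are independent standard Gaussian vectors.

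In the \emph{factor market} $\M_\psi$,
\[
\xi_{t+1}=\xi_t+\eta_t/\sqrt{Td}\in\R^d,\qquad Z^P_t=\psi(\xi_t),\qquad Z^X_t=0 .
\]
Here $\psi$ belongs to the class $\Psi_d$ of $1$-Lipschitz functions $\R^d\to[-5,5]$, and the normalization is $\E|\xi_T|^2=1$.

In the \emph{Gaussian market} $\G_\eps$,
\[
\xi_{t+1}=\xi_t-\Delta\operatorname{diag}(\kappa_P,\kappa_X)\xi_t+\eps\sqrt\Delta\,\Sigma^{1/2}\eta_t\in\R^2,\qquad Z_t=\xi_t,
\]
where $\Sigma$ is the correlation matrix with off-diagonal entry $\rho\in(-1,1)$. This is the log-Ornstein--Uhlenbeck model of \cite{Lud}, with volatilities $\eps\sigma_P$ and $\eps\sigma_X$ per unit time.

\subsection{Objective and Correlated Equilibria}
The spread of producer $i$ is $D_i(t)\triangleq a_iP_t-b_iX_t-c_i$. From date $t$ on she earns
\[
\sum_{s=t}^{T-1}\bigl\{D_i(s)u_i(s)\Delta-K_{i,u_i(s-1),u_i(s)}\bigr\},\qquad K_{i,0,0}=K_{i,1,1}=0 .
\]
The sum without the switching costs is her \emph{operating profit}. We collect the coefficients in
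\[
\vartheta=(p_0,q_0,\bar P,\bar X,\kappa_P,\kappa_X,\sigma_P,\sigma_X,(a_i,b_i,c_i,g_i,K_{i,0,1},K_{i,1,0})_{i=1,2})\in\R^2\times(0,\infty)^{18}.
\]

A \emph{history} at date $t$ lists $\xi_0,\dots,\xi_t$ and all earlier actions. A \emph{device} $\gamma$ is a Borel map from histories to distributions $(\gamma_{jk})$ on $\{0,1\}^2$. At each date a pair is drawn from this distribution, and each producer is privately told her component. At a given history, let $V_i$ be the expected remaining profit of producer $i$ when both obey. Let $W_i$ be its supremum over all her strategies when the rival obeys.

\begin{deff}
A device is an $\alpha$-correlated equilibrium point ($\alpha$-CEP) if $W_i-V_i\le\alpha$ for $i=1,2$ at every history. Its game values are $(V_1,V_2)$ at date $0$.
\end{deff}

As in \cite{Lud}, equilibrium is required from every state. A $0$-CEP is obtained by backward recursion, with a measurable choice of correlated equilibrium in each $2\times2$ stage game. Such a choice is what \cite{Lud} calls a correlation law.

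\subsection{Valuation Algorithms}
An algorithm knows $\vartheta$, $T$ and $d$, and learns about $\psi$ through point evaluations. Each simulated price and each price at a grid point is one evaluation. All other computation is free. The algorithm is \emph{$\alpha$-accurate} if, for every $\psi\in\Psi_d$, with probability at least $2/3$ it outputs a pair within $\alpha$, in each coordinate, of the game values of some $\alpha$-CEP of $\M_\psi$. Let $N^{\rm any}_\alpha(T,d)$ be the least $n$ for which some randomized adaptive $\alpha$-accurate algorithm makes at most $n$ evaluations.

A \emph{path scheme with $n$ paths} fixes in advance a rooted tree with $n$ leaves and depth at most $T$. It simulates the factor along the tree, from $\xi_0$ at the root, with independent innovations on the edges. It sees the factor at the nodes, and may evaluate the shocks only there. It can therefore compute prices at the nodes under any production schedule. The least squares Monte Carlo algorithm of \cite{Lud}, with any basis and any fixed number of outer iterations, is a path scheme; each re-simulated continuation counts as a path. Let $N^{\rm path}_\alpha(T,d)$ be the least number of paths of an $\alpha$-accurate path scheme.

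\section{The Race to Start Production}\label{sec:game}
We proceed in four steps. We choose coefficients for which the spreads are nearly linear, and compute the stage game while both plants are off. We then show that the producers wait when price shocks are small everywhere. Finally, we show how a remote race reaches the initial state.

Throughout, $\delta\in(0,1)$ is an absolute constant, small enough for the finitely many numerical inequalities below. Constants in $O(\cdot)$ are absolute, and in particular independent of $\delta$, $T$ and $d$. In this section $\Delta\le\delta$.

\subsection{Linear Approximation of the Spreads}
Put $K=13.5$, and let $Q_s=\Delta\sum_{l<s}(u_1(l)+u_2(l))$ be cumulative production.

\begin{lemm}\label{lem:linear}
There is a nonempty bounded open set $\mathcal O$ of coefficients on which $\kappa_P,\kappa_X<\delta/1000$, $|K_{i,0,1}-K|<\delta$ and $K_{i,1,0}>500$, and on which, for all $T$, $s$ and all schedules,
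\begin{equation}\label{eq:linear}
\bigl|D_i(s)-(16+Z^P_s-Z^X_s-3r_s-Q_s)\bigr|\le\delta/4\qquad\text{whenever }|Z^P_s|,|Z^X_s|\le7 .
\end{equation}
\end{lemm}

\begin{proof}
Solving \eqref{eq:means} gives
\begin{equation}\label{eq:solved}
\begin{aligned}
p_s&=\bar P+(1-\kappa_P\Delta)^s(p_0-\bar P),\\
q_s&=(1-\kappa_X\Delta)^sq_0+\kappa_X\Delta\sum_{l<s}(1-\kappa_X\Delta)^{s-1-l}f(u(l)).
\end{aligned}
\end{equation}
For small $\nu>0$ take
\begin{gather*}
p_0=q_0=0,\quad \bar P=3\nu,\quad \bar X=1,\quad \kappa_P=\kappa_X=g_i=\nu,\quad \sigma_P=\sigma_X=\nu^2,\\
a_i=b_i=\nu^{-2},\quad c_i=3H-16,\quad K_{i,0,1}=K,\quad K_{i,1,0}=600 .
\end{gather*}
Then $p_s=3\nu^2s\Delta+O(\nu^3)$ and $q_s=\nu^2Q_s+O(\nu^3)$, so the left side of \eqref{eq:linear} is $O(\nu)$. Fix $\nu<\delta/1000$ so that it is at most $\delta/8$. Since $s\Delta\le H$, the expressions \eqref{eq:solved} are Lipschitz in $\vartheta$ near this point, uniformly in $T$, $s$ and the schedule. A small neighborhood of the point serves as $\mathcal O$.
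\end{proof}

For the rest of the section $\vartheta\in\mathcal O$, and the factor and shocks are arbitrary, subject to integrable prices. Given $h\in[11,16]$, put
\[
e_t=\max\bigl|D_i(s)-(h-3r_s-Q_s)\bigr|,
\]
where the maximum is over $i$, over $t\le s<T$ and over all schedules. We say that the state $(t,\xi)$ \emph{has level $h$} if $\E[e_t\mid\xi_t=\xi]\le\delta$. Since $0\le Q_s\le2(H-r_s)$, we have $|h-3r_s-Q_s|\le16$. Hence, for each producer and every schedule,
\begin{equation}\label{eq:bound}
|\text{operating profit from date $t$ or any later date}|\le113+He_t .
\end{equation}

Suppose that one producer starts with time $r$ remaining, the other starts with time $y\in[0,r]$ remaining, and neither shuts down. The value $y=0$ means never starting. Integrating the linear spread gives the leader's and follower's profits
\[
\ell(h,r,y)=hr-2r^2-\tfrac12y^2-K,\qquad
\varphi(h,r,y)=(h-r)y-\tfrac32y^2-K1_{\{y>0\}} .
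\]
Put $\varphi^*(h,r)=\max_{0\le y\le r}\varphi(h,r,y)\ge0$.

\subsection{Stage Payoffs}
Fix a $\delta$-CEP. Call a history \emph{idle} if nobody has yet produced. At an idle history, the expected profits from each action pair, followed by obedience, form the bimatrix
\[
\begin{pmatrix}(Y_1,Y_2)&(F_1,L_2)\\ (L_1,F_2)&(M_1,M_2)\end{pmatrix}.
\]
Producer 1 chooses the row, and the first row and column mean ``off''.

\begin{lemm}\label{lem:stage}
At an idle history whose state has level $h$, with $r=r_t$, the following hold.
\begin{enumerate}
\item[(a)] $V_i\ge\varphi^*(h,r)-O(\delta)$, $F_i=\varphi^*(h,r)+O(\delta)$ and $M_i=\varphi(h,r,r)+O(\delta)$.
\item[(b)] For each $i$ there is a random variable $y\in[0,r]$ with
\[
L_i=\E\,\ell(h,r,y)+O(\delta),\qquad \E[\varphi^*(h,r)-\varphi(h,r,y)]=O(\delta).
\]
\item[(c)] $|L_i|,|F_i|,|M_i|\le130$. If $h\le12$, then $V_1+V_2\le4.5+O(\delta)$.
\end{enumerate}
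\end{lemm}

\begin{proof}
Prescribe any action pair at date $t$ and let both producers obey afterwards. Let $\mathcal K_i$ be the switching costs that $i$ pays after her first start-up. It exceeds $500$ if she ever shuts down, and is zero otherwise. She could instead obey until first told to shut down, and then stay on to the end. This changes her play only after date $t$, so it gains at most $\delta$ in expectation. The two plays coincide on $\{\mathcal K_i=0\}$, and \eqref{eq:bound} gives
\[
\delta\ge\E\mathcal K_i-226\,\PP(\mathcal K_i>0)-2H\delta\ge\tfrac12\E\mathcal K_i-2H\delta .
\]
Thus $\E\mathcal K_i$ and the probability of any shut-down are $O(\delta)$.

Let $J_i$ be the profit given by $\ell$ or $\varphi$ at the realized first start-up times, with $J_i=0$ if nobody starts. If there is no shut-down, the realized profit is $J_i+O(\delta+e_t)$, because the Riemann sums have error $O(\Delta)$. Otherwise it differs from $J_i$ by at most $\mathcal K_i+O(1+e_t)$. So the expected profit is $\E J_i+O(\delta)$.

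This gives the formula for $M_i$ and the bound $130$, since $|J_i|\le16H+K<127$. If $i$ alone starts at date $t$, and $y$ is the time remaining when her rival $j$ starts, it also gives
\begin{equation}\label{eq:LF}
L_i=\E\,\ell(h,r,y)+O(\delta),\qquad F_j=\E\,\varphi(h,r,y)+O(\delta).
\end{equation}

A producer who is off at date $t$ may stay off forever, or start at a fixed later date and stay on. Her linear spread is smallest when the rival produces throughout. Rounding a maximizer of $\varphi$ to the grid, she therefore secures $\varphi^*(h,r)-O(\delta)$. This bounds both $V_j$ and $F_j$ from below, and with \eqref{eq:LF} it proves (a) and (b).

Finally, if one producer starts, then $J_1+J_2\le h^2/8-K$. If both start, with times $y_1,y_2$ remaining, then
\[
J_1+J_2=h(y_1+y_2)-2y_1^2-2y_2^2-y_1y_2-2K\le h^2/5-2K .
\]
For $h\le12$ both bounds are at most $4.5$.
\end{proof}

\subsection{Markets without a Race}

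\begin{prop}\label{prop:calm}
If every state has level $16$, then the game values of every $\delta$-CEP satisfy $V_1,V_2\ge1.5$.
\end{prop}

\begin{proof}
We drop the argument $h=16$. We first check that, for $6.5\le r\le H$ and $0\le y\le r$,
\begin{equation}\label{eq:regret}
\ell(r,y)\le1.1+27\bigl(\varphi^*(r)-\varphi(r,y)\bigr).
\end{equation}
Let $y=0$. If $r\ge7$, then $\ell(r,0)\le0.5$. If $r=7-a$ with $a>0$, then $\ell(r,0)\le0.5+12a$, while $\varphi^*(r)=(9+a)^2/6-K\ge3a$. Now let $y>0$ and put $y^*=(16-r)/3<4$. Then $\varphi^*(r)-\varphi(r,y)\ge\frac32(y-y^*)^2$. The function $\ell(r,y^*)=16r-2r^2-(16-r)^2/18-K$ is less than $1$ at $r=6.5$ and decreases thereafter. Hence
\[
\ell(r,y)\le1+4|y-y^*|\le1.1+40(y-y^*)^2,
\]
and \eqref{eq:regret} follows.

Let $t_1$ be the last date with $r_t\ge6.5$. We have $\varphi(r,r)<-15$ for $r\ge6.5$. By Lemma \ref{lem:stage} and \eqref{eq:regret}, all idle histories up to date $t_1$ have $L_i\le1.2$ and $F_i-M_i\ge0.2$. At date $t_1$ they also have $V_i\ge9.5^2/6-K-O(\delta)\ge1.53$.

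We show by backward induction that $V_i\ge1.5$ at all idle histories up to date $t_1$. Assume this for dates $t+1,\dots,t_1$. Then $Y_i-L_i\ge0.2$ at dates $t,\dots,t_1-1$. Let $G_i$ be the gain of producer $i$ from staying off until the rival has started or date $t_1$ is reached, and obeying afterwards. Then $G_i=0$ at date $t_1$. With a prime denoting the next idle history,
\[
G_1=\gamma_{10}(Y_1-L_1)+\gamma_{11}(F_1-M_1)+(\gamma_{00}+\gamma_{10})\E G_1',
\]
and symmetrically for $G_2$. So at dates $t,\dots,t_1-1$ the gains are nonnegative, and
\[
G_1+G_2\ge0.2(1-\gamma_{00})+\gamma_{00}\E[G_1'+G_2'].
\]
Let $\pi$ be the probability, under obedience, that somebody starts before date $t_1$. It satisfies $\pi=1-\gamma_{00}+\gamma_{00}\E\pi'$, and therefore $0.2\pi\le G_1+G_2\le2\delta$. At date $t$ we conclude that $V_i\ge1.53(1-\pi)-130\pi\ge1.5$.
\end{proof}

\subsection{Propagation of the Race}
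We use a barrier whose constants do not depend on the dimension. Put $\beta=0.005$.

\begin{lemm}\label{lem:barrier}
There are absolute constants $A,v_0,\iota>0$, independent of $\delta$, with the following property. For every $d$ there is a continuous $\Lambda:\R^d\to[-\beta,\infty)$ with $\Lambda(0)=-\beta$ such that, whenever $\Lambda(w)<226$ and $|v|\le v_0$, we have $|w|\le Ad$ and, for standard Gaussian $\eta$,
\[
\E\Lambda(w+v+\eta)-\Lambda(w)\le
\begin{cases}-\iota&\text{if }\Lambda(w)\ge-\beta/2,\\ \beta^2/4000&\text{otherwise.}\end{cases}
\]
\end{lemm}

\begin{proof}
Fix a smooth nondecreasing $\chi$ on $\R$ with $\chi(s)=-\beta$ for $s\le0$ and $\chi(s)=-\beta+\frac\beta2\sqrt s$ for $s\ge1$. Its first three derivatives are bounded. Define $s_1$ by $\chi(s_1)=226$. For small $\theta>0$ put
\[
R=d/\theta^2,\qquad v_0=\theta^2,\qquad s(w)=\theta\,\frac{|w|^2-R^2}{2R},\qquad \Lambda(w)=\chi(s(w)).
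\]
If $\Lambda(w)<226$, then $|w|^2<R^2(1+2s_1\theta/d)\le4R^2$ for small $\theta$. So we take $A=2/\theta^2$. For such $w$,
\[
s(w+v+\eta)-s(w)=\frac{\theta\langle w,\eta\rangle}{R}+\Bigl(\frac{\theta\langle w,v\rangle}{R}+\frac{\theta|v+\eta|^2}{2R}\Bigr).
\]
The first term is centered Gaussian with variance $\theta^2|w|^2/R^2\le4\theta^2$. The bracket has expected absolute value at most $3\theta^3$. Taylor's formula gives
\[
\E\Lambda(w+v+\eta)-\Lambda(w)=\frac{\theta^2|w|^2}{2R^2}\chi''(s(w))+O(\theta^3).
\]
This is $O(\theta^2)$, which gives the second case. If $\Lambda(w)\ge-\beta/2$, then $s(w)\in[1,s_1]$ and $|w|\ge R$. Since $\chi''$ is negative on the compact interval $[1,s_1]$, a small absolute $\theta$ gives the first case too.
\end{proof}

The race will pass through states whose level is
\[
h^*(r)\triangleq\min(16,\ r+8.98).
\]
In these states an immediate start is profitable and keeps the rival out. Let $t_2$ be the first date with $r_t\le3$.

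\begin{prop}\label{prop:race}
Let $w_t\in\R^d$, $0\le t\le t_2$, be Borel functions of $(t,\xi_t)$ with $w_0=0$. Suppose that at every state with $|w_t|\le Ad$:
\begin{enumerate}
\item[(i)] the state has level $h^*(r_t)$;
\item[(ii)] if $t<t_2$, the conditional law of $w_{t+1}-w_t$ is Gaussian, with identity covariance and mean of norm at most $v_0$.
\end{enumerate}
Then the game values of every $\delta$-CEP satisfy $V_1+V_2\le0.03$.
\end{prop}

\begin{proof}
Let $m_t=\ell(h^*(r_t),r_t,0)$. As a function of $r$, this equals $16r-2r^2-K$ on $[7.02,H]$, where it is decreasing. It equals the concave function $8.98r-r^2-K$ for $r\le7.02$. Hence
\[
m_0=0.0168,\qquad m_{t_2}=4.44+O(\delta),\qquad m_t\ge m_0\ \ (t\le t_2),\qquad m_{t+1}-m_t=O(\delta).
\]
At idle histories put $S_t=V_1+V_2-2m_t$ and $\bar S_t=Y_1+Y_2-2m_t$.

Consider an idle history with $|w_t|\le Ad$. For $y>0$ we have $\varphi(h^*(r_t),r_t,y)\le8.98^2/6-K<-0.05$. Thus $\varphi^*=0$, and $\PP(y>0)=O(\delta)$ in Lemma \ref{lem:stage}(b). It follows that
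\[
L_i=m_t+O(\delta),\qquad F_i=O(\delta),\qquad M_i\le0 .
\]
Every action pair with a start-up has joint payoff at most $m_t+O(\delta)\le2m_t-2\beta$, so
\begin{equation}\label{eq:average}
S_t\le\gamma_{00}\bar S_t-2\beta(1-\gamma_{00}).
\end{equation}
Producer 1 may start now regardless of her signal, and obey afterwards. Therefore
\[
\gamma_{00}(L_1-Y_1)+\gamma_{01}(M_1-F_1)\le\delta .
\]
Adding the corresponding inequality for producer 2 gives $-\gamma_{00}\bar S_t\le260(1-\gamma_{00})+O(\delta)$. Consequently,
\begin{equation}\label{eq:ignite}
\bar S_t\le-\beta/4\quad\Longrightarrow\quad1-\gamma_{00}\ge\beta/2000 .
\end{equation}

We claim that $S_t\le\Lambda(w_t)$ at every idle history with $t\le t_2$ and $\Lambda(w_t)<226$. All such histories have $|w_t|\le Ad$. At date $t_2$ their level is below $12$, so Lemma \ref{lem:stage}(c) gives $S_{t_2}\le4.5-8.88+O(\delta)<-\beta$, as required.

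Assume the claim at date $t+1$, and take such a history at date $t$. At the next idle history,
\[
S_{t+1}\le\Lambda(w_{t+1})+2H\,\E[e_t\mid\xi_t,\xi_{t+1}].
\]
This follows from the claim if $\Lambda(w_{t+1})<226$, and from \eqref{eq:bound} otherwise. Taking expectations gives
\[
\bar S_t\le\E\Lambda(w_{t+1})+O(\delta).
\]
We apply Lemma \ref{lem:barrier}, using (ii). If $\Lambda(w_t)\ge-\beta/2$, then $\bar S_t\le\Lambda(w_t)-\iota+O(\delta)\le\Lambda(w_t)$, and \eqref{eq:average} proves the claim. Otherwise $\bar S_t\le\Lambda(w_t)+\beta^2/2000\le-\beta/4$. Since $-2\beta\le\Lambda(w_t)-\beta$, \eqref{eq:average} and \eqref{eq:ignite} then give
\[
S_t\le\Lambda(w_t)+\beta^2/2000-\beta(1-\gamma_{00})\le\Lambda(w_t).
\]
This completes the induction. At date $0$ we obtain $V_1+V_2\le2m_0-\beta<0.03$.
\end{proof}

The $O(\delta)$ errors are absorbed at each date and do not accumulate. This is why $\delta$ can be independent of $T$.

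\section{Numerical Complexity}\label{sec:complexity}
In a factor market, \eqref{eq:solved} provides a constant $B$, depending only on $\vartheta$, with three properties. Each producer's operating profit from any date is at most $B$ in absolute value. It changes by at most $B\omega$ if $\psi$ changes by at most $\omega$ along the factor path. It also changes by at most $B\omega$ if the joint schedule is altered on at most $\omega/\Delta$ dates. The letters $c,C$ denote positive constants independent of $T$ and $d$.

\subsection{Single Producer Benchmark}
The following is a routine use of nested simulation \cite{BG,KMN}, included for comparison.

\begin{prop}\label{prop:single}
Fix any $\vartheta$ and $\alpha>0$. The optimal profit of a single owner of both plants in $\M_\psi$ can be estimated within $\alpha$, with probability at least $2/3$, by a path scheme whose numbers of paths and evaluations are bounded independently of $T$, $d$ and $\psi\in\Psi_d$.
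\end{prop}

\begin{proof}
The optimal profit is nonnegative and switching costs are positive. So an optimal policy makes at most $C$ switches in expectation. Divide the dates into $k$ nearly equal blocks, or into single dates if $T<k$. Throughout each block, hold the regimes that the optimal policy uses at its first date. This does not increase switching costs, and loses at most $C/k$ in expected operating profit. Fix $k$ with $C/k\le\alpha/2$.

The restricted problem has at most $k$ stages and four actions per stage. Simulate a tree that branches $n$ ways at the start of each block. On each branch, estimate the block's profit without bias from the price at one uniformly chosen date. Apply dynamic programming over nodes and past actions, with averages in place of expectations. The largest mean absolute error $E_j$ at stage $j$ satisfies $E_j\le4(E_{j+1}+C/\sqrt n)$, and the terminal error is zero. So $E_0\le\alpha/6$ for an $n$ depending only on $\vartheta$ and $\alpha$. Markov's inequality finishes the proof, with at most $n^k$ paths and $kn^k$ evaluations.
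\end{proof}

\subsection{Localization of the Game}
For the game, it suffices to know prices on a ball whose radius has order $\sqrt{T/d}$.

\begin{lemm}\label{lem:local}
Fix any $\vartheta$ and $\omega\in(0,1/2]$, and choose $k>0$ with $\sum_{j\ge1}e^{-k^2j/2}\le\omega$. Suppose that $\psi,\hat\psi\in\Psi_d$ differ by at most $\omega$ on the ball $|\xi|\le1+k\sqrt{T/d}$. Then the game values of any $0$-CEP $\hat\gamma$ of $\M_{\hat\psi}$ are within $9B\omega$ of those of some $12B\omega$-CEP of $\M_\psi$.
\end{lemm}

\begin{proof}
Put $\bar R_t=\sqrt{t/T}+kt/\sqrt{Td}$. Call a history at date $t$ \emph{inner} if $|\xi_t|\le\bar R_t$, and \emph{outer} otherwise. From an inner history,
\[
\E|\xi_{t+j}|\le(\bar R_t^2+j/T)^{1/2}\le\bar R_{t+j}-kj/\sqrt{Td}.
\]
The norm $|\xi_{t+j}|$ is a $\sqrt{j/(Td)}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\PP(|\xi_{t+j}|>\bar R_{t+j})\le e^{-k^2j/2}$. So from any inner history, the probability of ever reaching an outer one is at most $\omega$.

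Define a device $\gamma$ for $\M_\psi$ backward in time. At inner histories set $\gamma=\hat\gamma$. At outer histories choose, measurably, an exact correlated equilibrium of the stage game formed with the continuation values of $\gamma$. Let $G$ be the supremum of $W_i-V_i$ over both producers and all histories. It is finite because profits are bounded for fixed $T$. A producer can always keep her current regime, so $|W_i|\le B$. Likewise the values $\hat V_i$ of $\hat\gamma$ satisfy $|\hat V_i|\le B$. Also $V_i\ge-B-G$.

Start at an inner history and stop at the first outer one. Until then the devices agree, and under any strategy the profits in the two markets differ by at most $B\omega$. Comparing continuation payoffs at the stopping date, for an arbitrary strategy and for obedience, gives
\[
W_i\le\hat V_i+B\omega+2B\omega,\qquad V_i\ge\hat V_i-B\omega-(2B+G)\omega .
\]
Thus $W_i-V_i\le(6B+G)\omega$ at inner histories. At an outer history the stage equilibrium is exact, so $W_i-V_i$ is at most its supremum at the next date. By backward induction the same bound holds everywhere. Hence $G\le(6B+G)\omega$, and $G\le12B\omega$. The initial history is inner, and there $|V_i-\hat V_i|\le(3B+G)\omega\le9B\omega$.
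\end{proof}

\subsection{Matching Bounds}
Proposition \ref{prop:race} shows that this radius has the right order, and leads to our main result.

\begin{thm}\label{thm:main}
Let $\vartheta\in\mathcal O$ and $0<\alpha\le\delta$. There are $c,C>0$, depending only on $\vartheta$ and $\alpha$, such that for all $d\ge1$ and $T\ge Cd$,
\[
\Bigl(\frac{cT}{d}\Bigr)^{d/2}\le N^{\rm any}_\alpha(T,d)\le\Bigl(\frac{CT}{d}\Bigr)^{d/2},
\qquad e^{cT}\le N^{\rm path}_\alpha(T,d)\le e^{CT}.
\]
The lower bounds hold even if one only asks for a number within $1$ of the joint value $V_1+V_2$ of some $\delta$-CEP. The upper bounds hold for every $\vartheta$ and every $\alpha>0$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Take $\omega=\min(1/2,\alpha/(12B))$ in Lemma \ref{lem:local}. Evaluate $\psi$ on an $\omega/2$-net of the ball in that lemma. By the volume bound, at most $(1+4\bar R_T/\omega)^d\le(CT/d)^{d/2}$ points suffice. Any $\hat\psi\in\Psi_d$ that interpolates the data is within $\omega$ of $\psi$ on the ball. Output the game values of a $0$-CEP of $\M_{\hat\psi}$.

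For a path scheme, evaluate $\psi$ at the endpoints of independent paths. Each endpoint has law $N(0,I/d)$. For $|z|\le\bar R_T$, a shift of the Gaussian density and the symmetry of the ball give
\[
\PP(|\xi_T-z|\le\omega/4)\ge e^{-d|z|^2/2}\,\PP(|\xi_T|\le\omega/4)\ge e^{-d\bar R_T^2/2}\,\PP(|N(0,1)|\le\omega/4)^d\ge e^{-CT}.
\]
The ball has an $\omega/4$-net with at most $(CT/d)^{d/2}\le e^{CT}$ points. After enlarging $C$, with probability at least $2/3$ a sample of $e^{CT}$ endpoints comes within $\omega/4$ of all of them. It is then an $\omega/2$-net, and we conclude as before.

\emph{The hard markets.} Put
\[
\lambda=\delta/20,\qquad R_0=5/\lambda,\qquad R_1=\frac{v_0}{50H}\sqrt{T/d}.
\]
Take $T/d$ so large that $\Delta\le\delta$, $A\sqrt{d/T}\le1$ and $R_1\ge4R_0$. For $2R_0\le|z|\le R_1$ let
\[
\psi_z(\xi)=-(5-\lambda|\xi-z|)^+ .
\]
This function lies in $\Psi_d$ and vanishes outside the open ball of radius $R_0$ about $z$.

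In the market $\M_0$, with $\psi\equiv0$, every state has level $16$ by \eqref{eq:linear}. So every $\delta$-CEP has joint value at least $3$, by Proposition \ref{prop:calm}. We show that in $\M_{\psi_z}$ the joint value is at most $0.03$.

Doob's inequality gives $\E\max_{s\ge t}|\xi_s-\xi_t|\le2$. By \eqref{eq:linear}, a state $(t,\xi)$ of $\M_{\psi_z}$ has level $h\in[11,16]$ whenever $|h-16-\psi_z(\xi)|\le\delta/2$, because then $\E e_t\le\delta/4+\delta/2+2\lambda\le\delta$. For $t\le t_2$ set $z_t=\varrho(r_t)z/|z|$, where
\[
\varrho(r)=\begin{cases}50(H-r)(|z|-R_0),&7.02\le r\le H,\\ |z|-R_0+(7.02-r)/\lambda,&r\le7.02 .\end{cases}
\]
Then $z_0=0$, $16+\psi_z(z_t)=h^*(r_t)$ and $|z_{t+1}-z_t|\le50|z|\Delta$. Put $w_t=\sqrt{Td}\,(\xi_t-z_t)$. If $|w_t|\le Ad$, then $|\xi_t-z_t|\le1$, so the state has level $h^*(r_t)$. The increments of $w_t$ are Gaussian with identity covariance, and their means have norm at most $50HR_1\sqrt{d/T}=v_0$. Proposition \ref{prop:race} applies.

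\emph{Lower bounds.} Consider an algorithm that estimates the joint value of some $\delta$-CEP within $1$. With probability at least $2/3$ it outputs at least $2$ on $\M_0$. With probability at least $2/3$ it outputs at most $1.03$ on $\M_{\psi_z}$. With the same random numbers, the two runs coincide unless the run on $\M_0$ evaluates a point where $\psi_z\ne0$. Hence for every admissible $z$,
\begin{equation}\label{eq:hit}
\PP\bigl(\text{the run on $\M_0$ evaluates some $\xi$ with }|\xi-z|<R_0\bigr)\ge1/3 .
\end{equation}

Choose a maximal $2R_0$-separated subset of the ball $|z|\le R_1$ that contains the origin. By volume it has at least $(R_1/(2R_0))^d$ points. Its nonzero points are admissible, and their open balls of radius $R_0$ are disjoint. Summing \eqref{eq:hit}, the number of evaluations is at least
\[
\tfrac13\bigl((R_1/(2R_0))^d-1\bigr)\ge(R_1/(12R_0))^d=(cT/d)^{d/2}.
\]

For a path scheme take a single $z$ with $|z|=R_1$. A path that enters the ball about $z$ has $\langle\xi_t,z\rangle/|z|\ge R_1/2$ at some date. This coordinate is a Gaussian walk of total variance $1/d$, so the event has probability at most $e^{-dR_1^2/8}$. By \eqref{eq:hit} and a union bound over the leaves, the number of paths is at least $\frac13e^{dR_1^2/8}\ge e^{cT}$.
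\end{proof}

\begin{rem}
The bumps have a fixed height and width, and their corners play no role. The proof is unchanged if $x\mapsto(5-\lambda x)^+$ is replaced by a smooth $\lambda$-Lipschitz function into $[0,5]$ that is within $\delta/4$ of it, is constant near $0$, and vanishes beyond $R_0$. So the lower bounds persist for $C^\infty$ price functions.
\end{rem}

\subsection{The Log-Ornstein--Uhlenbeck Example}
In the Gaussian market no bump has to be inserted, because low electricity prices start the race. Let $\G_\eps^{\rm col}$ have the same factor as $\G_\eps$, with each shock clipped to $[-\delta/4,\delta/4]$. This puts a collar on each price around its noiseless value.

\begin{thm}\label{thm:ou}
Let $\vartheta\in\mathcal O$ and $\rho\in(-1,1)$. There are $\eps_0,c,C>0$ such that the following hold for $0<\eps\le\eps_0$ and $T\ge C/\eps^2$.
\begin{enumerate}
\item[(a)] The collar binds at some date with probability at most $4e^{-c/\eps^2}$.
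\item[(b)] Every $\delta$-CEP of $\G_\eps^{\rm col}$ has joint value at least $3$. Every $\delta$-CEP of $\G_\eps$ has joint value at most $0.03$.
\item[(c)] Suppose that a path scheme, not told which of the two markets it simulates, estimates the joint value of some $\delta$-CEP within $1$ with probability at least $2/3$ in each. Then it uses at least $e^{c/\eps^2}/12$ paths. For $\eps^2=C/T$ this is exponential in $T$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\Delta\le\delta$. For $s\ge t$ write
\[
\xi_s=(I-\Delta\operatorname{diag}(\kappa_P,\kappa_X))^{s-t}\xi_t+\eps U_s,\qquad U^*=\max_s\|U_s\|_\infty .
\]
By summation by parts, each coordinate of $U$ is bounded by twice the maximal modulus of a Gaussian walk of total variance at most $H$. Thus $\PP(U^*>a)\le4e^{-a^2/(8H)}$. Taking $t=0$ and $a=\delta/(4\eps)$ gives (a).

In $\G^{\rm col}_\eps$ every state has level $16$ by \eqref{eq:linear}, so Proposition \ref{prop:calm} applies.

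In $\G_\eps$, suppose that $|\xi_t|\le5$ and $|h-16-\xi^P_t+\xi^X_t|\le\delta/4$, with $h\in[11,16]$. Mean reversion moves $\xi^P-\xi^X$ by at most $10H\delta/1000<\delta/8$. Hence \eqref{eq:linear} gives $e_t\le3\delta/4$ on $\{\eps U^*\le\delta/16\}$. The probability of the complement tends to $0$ with $\eps$, and $e_t\le Ce^{CU^*}$ is bounded in $L^2$. Both statements are uniform in $T$ and in such states. So for small $\eps$ these states have level $h$.

Put $z_t=(h^*(r_t)-16,0)$ and $w_t=(\eps\sqrt\Delta)^{-1}\Sigma^{-1/2}(\xi_t-z_t)$ for $t\le t_2$. Then $w_0=0$, $|z_t|\le4.1$ and $|z_{t+1}-z_t|\le\Delta$. If $|w_t|\le2A$ and $\eps$ is small, then $|\xi_t-z_t|\le\delta/8$, so the state has level $h^*(r_t)$. At such a state the increment of $w_t$ is Gaussian with identity covariance, and its mean has norm at most
\[
6\,\|\Sigma^{-1/2}\|\sqrt{H/(T\eps^2)}\le v_0
\]
for large $C$. Proposition \ref{prop:race} with $d=2$ completes (b).

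For (c), run the scheme in both markets with the same random numbers. The runs coincide unless the collar binds on some path. By (b) they must differ with probability at least $1/3$. Now apply (a) and a union bound.
\end{proof}

\begin{rem}
Profits are truncated from above in \cite{Lud}. Truncating the spreads at any level of at least $16$ can only decrease $e_t$, so it does not affect the lower bounds.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
Switching games and optimal switching problems obey similar backward recursions, but need very different amounts of information. A single owner can ignore improbable states. Two competitors cannot, and in the worst case an accurate method must inspect prices on a ball whose radius has order $\sqrt{T/d}$. No choice of basis functions or correlation law removes this cost.

The scope of these results is limited in several ways. The lower bounds use coefficients for which starting a plant is nearly irreversible. Their constants are very far from practical sizes, so they say nothing about the accuracy of the $26$-period experiment in \cite{Lud}. They use equilibrium behavior after an unexpected start-up, and do not cover equilibria required only from the initial state. The bounds for path schemes do not cover importance sampling or adaptive splitting, although the bound for general algorithms does. Finally, the upper bounds count price evaluations or paths and ignore arithmetic. It would be interesting to find the optimal arithmetic cost, and to identify economic conditions under which a race cannot propagate.

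\begin{thebibliography}{99}
\bibitem{BG} M.~Broadie and P.~Glasserman. Pricing American-style securities using simulation. \emph{J. Econom. Dynam. Control}, 21:1323--1352, 1997.
\bibitem{BFP} K.~Burdzy, D.~M. Frankel, and A.~Pauzner. Fast equilibrium selection by rational players living in a changing world. \emph{Econometrica}, 69:163--189, 2001.
\bibitem{CG} Y.~Chen and D.~A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{CT} C.-S. Chow and J.~N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5:466--488, 1989.
\bibitem{DGZ} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.
\bibitem{FT} D.~Fudenberg and J.~Tirole. Preemption and rent equalization in the adoption of new technology. \emph{Rev. Econom. Stud.}, 52:383--401, 1985.
\bibitem{GY} P.~Glasserman and B.~Yu. Number of paths versus number of basis functions in American option pricing. \emph{Ann. Appl. Probab.}, 14:2090--2119, 2004.
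\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49:193--208, 2002.
\bibitem{KMS} M.~Kearns, Y.~Mansour, and S.~Singh. Fast planning in stochastic games. In \emph{Proc. 16th Conference on Uncertainty in Artificial Intelligence}, 2000.
\bibitem{LL} L.~Li and M.~Ludkovski. Stochastic switching games. arXiv:1807.03893.
\bibitem{Lud} M.~Ludkovski. Stochastic switching games and duopolistic competition in emissions markets. arXiv:1001.3455.
\bibitem{RS} F.~Riedel and J.-H. Steg. Subgame-perfect equilibria in stochastic timing games. arXiv:1409.4597.
\bibitem{Rub} A.~Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{Amer. Econom. Rev.}, 79:385--391, 1989.
\bibitem{Rust} J.~Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 65:487--516, 1997.
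\bibitem{ST} J.-H. Steg and J.~Thijssen. Quick or persistent? Strategic investment demanding versatility. arXiv:1506.04698.
\bibitem{SSM} J.~Subramanian, A.~Sinha, and A.~Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. arXiv:2110.02355.
\bibitem{Wei} H.~F. Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.}, 13:353--396, 1982.
\end{thebibliography}

\end{document}
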